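# On Learning Nash Equilibria with General Function Approximations: Markov Games without the Curse of Multiagency

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Markov game with $m$ players and $A$ actions each, there are $A^m$ joint actions, and finding a Nash equilibrium takes exponentially many samples in general. We show that this cost disappears whenever the dynamics are described by a function class of moderate metric entropy. Our only structural assumption is the one that Qiu, Ye, Wang and Yang (2021) made for kernel and neural approximators: the class contains the backups of all bounded value functions. For an arbitrary such class with metric entropy $D$, we learn an $\varepsilon$-approximate Markov Nash equilibrium of a general-sum game from $\widetilde O(mAH^5D^3/\varepsilon^2)$ episodes. No eluder dimension, information gain or model class is needed, so the result covers deep networks of finite width. For low-rank games with an unknown representation and known rewards, the explicit dependence on $m$ improves to $\log m$. We also prove that reward-free exploration needs $e^{\Omega(m)}$ episodes under the same assumption.

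## 1 Introduction

Multi-agent reinforcement learning (RL) faces a large state space and a joint action space that grows exponentially with the number of players. In practice, one neural network is asked to generalize over both. Theory has had difficulty explaining how such a learner can explore.

Qiu et al. (2021) gave reward-free algorithms with kernel and overparameterized neural approximators, for Markov decision processes (MDPs) and two-player zero-sum games. They assume that the backup $\mathbb P_hV$ of every value function lies in the function class. Their method drives down the uncertainty of all reachable joint actions, so its cost is governed by an information gain on the joint state-action space. Later work on nonlinear classes uses eluder-type dimensions on the same space. These can be exponential even for a single ReLU neuron (Dong et al., 2021).

A second line of work avoids the joint action space, and thereby the *curse of multiagency*. It treats tabular or linear models, and in general-sum games it finds correlated or coarse correlated equilibria. For Nash equilibria, exponentially many payoff queries are necessary even with one state (Rubinstein, 2016). That lower bound concerns games with exponentially long descriptions, which leaves the following question:

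> *If the dynamics of a many-player Markov game are representable by a neural network, or by any other class of moderate size, can a Nash equilibrium be learned from polynomially many episodes?*

There are two difficulties. The learner cannot estimate the dynamics everywhere, since a small network can hide an arbitrary event at a single joint action. It must nevertheless certify that no player can profit by steering the game to unfamiliar states. We resolve both and answer the question positively.

**Contributions.** For any class satisfying the assumption above, we learn an $\varepsilon$-approximate Markov Nash equilibrium from $\widetilde O(mAH^5D^3/\varepsilon^2)$ episodes, where $D$ is the metric entropy at a scale specified below (Theorem 3.2). For rank-$d$ games with known rewards and features from a finite class $\Phi$, the cost is $\mathrm{poly}(d,H,\log|\Phi|)\cdot A\log m/\varepsilon^2$, up to logarithms (Theorem 3.3). The previous bound for such games scales with the number of joint actions (Ni et al., 2023).

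Two lower bounds mark the limits of these results. Revealing the rewards only after exploration raises the cost to $e^{\Omega(m)}$ (Theorem 4.1). Weakening the assumption to Bellman completeness raises it to $2^{\Omega(H)}$, even for two players and a two-dimensional linear class (Theorem 4.2).

Our results concern sample complexity. The algorithms are centralized and are not computationally efficient.

**Related Work.** Tabular correlated and coarse correlated equilibria can be learned without the curse of multiagency (Jin et al., 2021b; Song et al., 2022; Daskalakis et al., 2023). Cui et al. (2023) and Wang et al. (2023) extend this to linear approximation, and Gai and Shi (2026) to robust linear games. Wang et al. (2023) also learn policy-class-restricted coarse correlated equilibria under eluder-type conditions.

For Nash equilibria with nonlinear approximation, Jin et al. (2022) and Huang et al. (2022) study zero-sum games of low eluder-type dimension. Xiong et al. (2024) study general-sum games with a bounded decoupling coefficient. The closest setting to ours is that of Ni et al. (2023), who avoid the joint action space only under an additional factorization of the transitions.

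The closest idea is due to Foster et al. (2023). They show that in normal-form games the exploration cost of a Nash equilibrium scales with the sum of the action counts, leaving model estimation as the bottleneck. Huang et al. (2024) reach a related conclusion for mean-field games with a model class. We treat unknown dynamics on an arbitrary state space, without a model class.

Several of our components are borrowed:

- Backward induction on replayed policies follows Daskalakis et al. (2023), Cui et al. (2023) and Wang et al. (2023).
- The log-barrier rule is an equilibrium form of inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020).
- The optimistic best response follows Jin et al. (2021a, 2022).
- Volume arguments for counting exploration rounds go back to Jiang et al. (2017). Ours uses metric entropy in place of rank.

Reward-free exploration has the same dimension dependence as reward-aware learning in linear MDPs (Wagenmaker et al., 2022). It is exponentially hard when only the optimal Q-function is linear (Wang et al., 2020), and it pays for all joint actions in tabular zero-sum games (Liu et al., 2021).

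## 2 Preliminaries

### 2.1 General-Sum Markov Game

There are $m$ players, a measurable state space $\mathcal S$, a horizon $H$ and a fixed initial state $s_1$. Player $i$ has an action set $\mathcal A_i$ of size at most $A$. Let $\mathcal Z=\mathcal S\times\prod_i\mathcal A_i$. At step $h$, the pair $z=(s,a)$ produces a next state from the unknown kernel $\mathbb P_h(\cdot\,|\,z)$ and rewards $R_{i,h}\in[0,1]$ with means $r_{i,h}(z)$. The learner controls all players and starts every episode at $s_1$.

A Markov product policy $\pi$ draws each $a_i$ independently from $\pi_{i,h}(\cdot\,|\,s)$. Its value for player $i$ is
$$J_i(\pi)=\mathbb E_\pi\Big[\frac1H\sum_{h=1}^H R_{i,h}\Big].$$
Let $J_i^\dagger(\pi)$ be the best value that player $i$ can obtain with any history-dependent policy while the others follow $\pi$. We call $\pi$ an *$\varepsilon$-Nash equilibrium* if $J_i^\dagger(\pi)-J_i(\pi)\le\varepsilon$ for every $i$. Our values lie in $[0,1]$. For the unnormalized values of Qiu et al. (2021), replace $\varepsilon$ by $\varepsilon/H$.

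For $f:\mathcal Z\to\mathbb R$, let $f(s,\pi_h)$ be its mean over $a\sim\pi_h(\cdot|s)$. Let $f(s,b,\pi_{-i,h})$ be the same mean with player $i$'s action fixed to $b$. For a distribution $\rho$ on $\mathcal S$, write $\rho(g)=\int g\,d\rho$ and
$$\|f\|^2_{\rho,\pi_h}=\mathbb E_{s\sim\rho,\,a\sim\pi_h(\cdot|s)}[f(s,a)^2].$$
Finally, define $\mathcal T_{i,h}V=r_{i,h}/H+\mathbb P_hV$.

### 2.2 Function Class

**Assumption 2.1.** The learner knows classes $\mathcal F$ and $\mathcal R_{i,h}$ of measurable functions $\mathcal Z\to[0,1]$ such that $r_{i,h}\in\mathcal R_{i,h}$, and $\mathbb P_hV\in\mathcal F$ for every $h$ and every measurable $V:\mathcal S\to[0,1]$.

This is the assumption of Qiu et al. (2021), with an arbitrary class in place of their kernel ball. A known reward may be any function, since then $\mathcal R_{i,h}$ is a singleton.

Let $N(\gamma)\ge3$ bound the $\gamma$-covering numbers of these classes in the supremum norm, and let $D(\gamma)=\log N(\gamma)$. Let $D_0\ge1$ be a known bound on the logarithm of the $\varepsilon/(768H)$-covering number of each set $\{\mathbb P_hV: V:\mathcal S\to[0,1]\}$. One may always take $D_0=D(\varepsilon/(768H))$.

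Fix $[0,1]$-valued $\gamma$-covers $\mathcal F^\gamma$ and $\mathcal R^\gamma_{i,h}$. With $c_h=1-h/H$, put
$$\mathcal G_{i,h}=\{r/H+c_hf:\ r\in\mathcal R_{i,h}^\gamma,\ f\in\mathcal F^\gamma\}.$$
This class has at most $N(\gamma)^2$ members, all with values in $[0,c_{h-1}]$. Moreover,
$$\min_{g\in\mathcal G_{i,h}}\|g-\mathcal T_{i,h}V\|_\infty\le\gamma\qquad\text{for every }V:\mathcal S\to[0,c_h].\tag{1}$$

### 2.3 Log-Barrier Equilibrium

Fix $\tau>0$. A *log-barrier equilibrium* of a normal-form game $u=(u_1,\dots,u_m)$ is a product distribution $p$ of full support such that
$$u_i(b,p_{-i})-u_i(p)=\tau|\mathcal A_i|-\frac{\tau}{p_i(b)}\qquad\text{for all }i\text{ and }b\in\mathcal A_i.\tag{2}$$
Lemma B.1 provides a measurable choice $\mathrm{Eq}(u)$ of such an equilibrium. We apply $\mathrm{Eq}$ to functions on $\mathcal Z$ separately at each state.

## 3 Reward-Aware Setting

In this section the rewards are known or are observed during play. We describe the method and then state its guarantees.

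### 3.1 General Function Approximation

Algorithm 1 maintains a list of exploration policies. In each round, it builds a candidate equilibrium that is accurate on the states reached by the list. It then searches for the most profitable unilateral deviation that is consistent with the data. If the gain is small, the candidate is certified. Otherwise, a mixture of the candidate and the deviation joins the list.

For a dataset $\mathcal D$ of $n$ transitions $(z,R,s')$ at step $h$, define the excess loss of $g\in\mathcal G_{i,h}$ by
$$\mathrm{Exc}_i(g;V,\mathcal D)=\mathrm{Loss}(g)-\min_{g'\in\mathcal G_{i,h}}\mathrm{Loss}(g'),\qquad \mathrm{Loss}(g)=\frac1n\sum_{\mathcal D}\big(g(z)-R_i/H-V(s')\big)^2 .$$
Given a policy $\pi$, a player $i$ and a sequence $q\in\prod_h\mathcal G_{i,h}$, set
$$V^q_h(s)=\max_{b\in\mathcal A_i}q_h(s,b,\pi_{-i,h}),\qquad V^q_{H+1}=0 .$$
For $\varepsilon,\delta\in(0,1)$, the parameters are
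$$\tau=\frac{\varepsilon}{16HA},\quad T=\Big\lceil12HD_0+8\log\frac2\delta\Big\rceil,\quad \iota=\log\frac{8THmL\,N(\gamma)^4}{\delta},\quad n=\Big\lceil\frac{\iota}{\gamma^2}\Big\rceil .\tag{3}$$
The values of $\gamma$ and $L$ are given in the theorems.

**Algorithm 1: Equilibrium Learning with Certification**

Let $\mu^0$ be any policy. For $k=1,\dots,T$:

1. Let $\rho_h$ be the law of $s_h$ under a policy drawn uniformly from $\mu^0,\dots,\mu^{k-1}$.
2. Set $\widehat V_{i,H+1}=0$. For $h=H,\dots,1$, call the stage solver with $\rho_h$ and $(\widehat V_{i,h+1})_i$ to obtain $(\widehat f_{i,h})_i$. Set $\pi_h=\mathrm{Eq}((\widehat f_{i,h})_i)$ and $\widehat V_{i,h}(s)=\widehat f_{i,h}(s,\pi_h)$.
3. For each $h$, collect a fresh dataset $\mathcal D_h$ of $n$ transitions with $s\sim\rho_h$ and $a\sim\pi_h(\cdot|s)$. Run $\pi$ for $n$ more episodes, and let $\widehat J_i$ be the empirical value of player $i$.
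4. For each $i$, let $U_i$ be the maximum of $V^q_1(s_1)$ over all $q\in\prod_h\mathcal G_{i,h}$ satisfying
$$\mathrm{Exc}_i(q_h;V^q_{h+1},\mathcal D_h)\le14\gamma^2\quad\text{for every }h.$$
5. If $U_i-\widehat J_i\le\varepsilon/2$ for all $i$, stop and return $\pi$.
6. Otherwise take a violating player $i$ and its maximizer $q$. Let $\pi'$ be $\pi$ with player $i$ playing the maximizing action in $V^q_h$. Let $\mu^k$ choose between $\pi$ and $\pi'$ by a fair coin at the start of the episode.

If no round stops, return the last $\pi$. The feasible set in Step 4 is nonempty, since it contains the backward least-squares solution.

The stage solver interleaves online regression with equilibrium play. Its estimates need to be accurate only under their own equilibrium.

**Algorithm 2: Stage Solver for a General Class**

For $t=1,\dots,n$:

1. For each $i$, let $f_i^t$ be the average of the functions $g\in\mathcal G_{i,h}$, with weights proportional to $\exp\big(-\frac12\sum_{j<t}(g(z^j)-Y_i^j)^2\big)$.
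2. Set $\pi^t=\mathrm{Eq}((f_i^t)_i)$. Draw $s\sim\rho_h$, play $a\sim\pi^t(\cdot|s)$, and record $z^t=(s,a)$ and $Y_i^t=R_{i,h}/H+\widehat V_{i,h+1}(s')$.

Return $(f_i^t)_i$ for a uniformly random $t$.

### 3.2 Unknown Low-Rank Representation

Algorithm 2 pays separately for the errors of each player. With a shared representation, these errors can be charged together.

**Assumption 3.1.** The rewards are known. The learner knows a finite class $\Phi$ of maps from $\mathcal Z$ to the unit ball of $\mathbb R^d$. For each $h$ there is an unknown $\phi_h^*\in\Phi$ such that every $V:\mathcal S\to[0,1]$ satisfies $\mathbb P_hV=\langle\phi_h^*,w\rangle$ for some $\|w\|_2\le\sqrt d$.

Let $\mathcal F_\phi$ consist of the $[0,1]$-valued functions $\langle\phi,w\rangle$ with $\|w\|_2\le\sqrt d$. It has a $\gamma$-cover $\mathcal F_\phi^\gamma\subseteq\mathcal F_\phi$ of size at most $(1+2\sqrt d/\gamma)^d$. We use
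$$\mathcal G^\phi_{i,h}=r_{i,h}/H+c_h\mathcal F^\gamma_\phi,\qquad \mathcal G_{i,h}=\bigcup_\phi\mathcal G^\phi_{i,h},$$
together with $N(\gamma)=|\Phi|(1+2\sqrt d/\gamma)^d$ and $D_0=d\log(1+1536\sqrt dH/\varepsilon)$.

**Algorithm 3: Stage Solver for an Unknown Representation**

Give every $\phi\in\Phi$ weight $1$. For $l=1,\dots,L$:

1. For each $\phi$ and $i$, choose $f_i^\phi\in\mathcal G^\phi_{i,h}$ with $\mathrm{Exc}_i(f_i^\phi;\widehat V_{i,h+1},\mathcal D^j)\le14\gamma^2$ for all $j<l$. If there is none, choose any member.
2. Let $f_i$ be the pointwise weighted median of $(f_i^\phi)_\phi$. Collect a fresh dataset $\mathcal D^l$ of $n$ transitions, with $s\sim\rho_h$ and actions from $\mathrm{Eq}((f_i)_i)$.
3. Call $\phi$ *wrong* if $\mathrm{Exc}_i(f_i^\phi;\widehat V_{i,h+1},\mathcal D^l)>100L\gamma^2$ for some $i$.
4. If the wrong maps carry at most a quarter of the total weight, or if $l=L$, return $(f_i)_i$. Otherwise halve their weights.

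### 3.3 Theoretical Results for the Reward-Aware Setting

**Theorem 3.2.** Suppose that Assumption 2.1 holds. Run Algorithm 1 with Algorithm 2, $L=1$ and $\gamma=\varepsilon/(430H\sqrt{TmA})$. With probability at least $1-\delta$, the output is an $\varepsilon$-Nash equilibrium. The number of episodes is
$$O\!\left(\frac{mAH^3}{\varepsilon^2}\Big(HD_0+\log\frac2\delta\Big)^2\Big(D(\gamma)+\log\frac{THm}{\delta}\Big)\right)=\widetilde O\!\left(\frac{mAH^5D_0^2\,D(\gamma)}{\varepsilon^2}\right).$$

Appendix A computes the entropy in two cases.

*Neural function approximation.* For ReLU networks of depth $\ell$ with $W$ bounded parameters, the bound is $\widetilde O(mAH^5(W\ell)^3/\varepsilon^2)$. The networks need not be wide or close to their initialization.

*Kernel function approximation.* For a norm ball of radius $R$ in the space of a bounded kernel that is Hölder continuous in a $d_s$-dimensional state, the bound is polynomial in $m,A,H,R,d_s$ and $1/\varepsilon$. No eigenvalue decay is required.

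In both cases the assumption may fail by $\gamma/2$ in the supremum norm. To see this, enlarge each class by $\gamma/2$ and use a $\gamma/2$-cover of the original class.

**Theorem 3.3.** Suppose that Assumption 3.1 holds. Run Algorithm 1 with Algorithm 3 and
$$L=1+\big\lceil6\log_2|\Phi|+6d\log_2(1+4/\gamma^2)\big\rceil,$$
where $\gamma$ is the largest power of $1/2$ satisfying $963L\gamma^2\le\varepsilon^2/(3072\,TAH^2)$. With probability at least $1-\delta$, the output is an $\varepsilon$-Nash equilibrium. The number of episodes is
$$\widetilde O\!\left(\frac{AH^5d^2\,(d+\log|\Phi|)^2\,(d+\log|\Phi|+\log m)}{\varepsilon^2}\right),$$
and the hidden factors do not depend on $m$.

The factor $A/\varepsilon^2$ is necessary already for bandits. Some dependence on the size of the class is necessary by Rubinstein (2016). We do not claim that the other exponents are optimal.

## 4 Reward-Free and Bellman-Complete Settings

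### 4.1 Reward-Free Exploration

A reward-free algorithm explores without any information about the rewards. It then receives the reward functions and outputs a policy without further interaction.

**Theorem 4.1.** For every $m\ge2$, there is a family of three-state games with $H=A=2$ whose transitions satisfy Assumption 3.1 with $d=2$ and $|\Phi|=2^m$, and for which the following holds. Any reward-free algorithm that outputs a $1/16$-Nash equilibrium with probability at least $3/4$ in every game of the family uses at least $\frac12e^{(m-1)/8}$ episodes.

When the rewards are announced first, Theorem 3.2 solves the same games with $\widetilde O(m^2)$ episodes.

### 4.2 Bellman Completeness

In an MDP, a linear class closed under the Bellman optimality operator suffices for efficient learning (Zanette et al., 2020). The analogue for zero-sum games is closure under
$$f\mapsto r_{1,h}/H+\mathbb P_h\mathrm{val}(f),$$
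where $\mathrm{val}(f)(s)$ is the minimax value of the matrix $f(s,\cdot,\cdot)$. This condition cannot replace Assumption 2.1.

**Theorem 4.2.** For every even $H$, there is a family of two-player games with $r_{2,h}=1-r_{1,h}$ and $A=2$, and a known two-dimensional linear class closed under this operator in each game, for which the following holds. Any algorithm that observes rewards and outputs a $1/20$-Nash equilibrium with probability at least $3/4$ in every game of the family uses at least $2^{H/2-1}$ episodes.

## 5 Theoretical Analysis

### 5.1 Proof Sketches of Theorem 3.2 and Theorem 3.3

By (2), an action is played rarely only when its estimated payoff is poor. This disadvantage absorbs the larger estimation error on that action. Hence the squared error under the equilibrium itself controls every unilateral deviation of every player (Lemma B.1), and joint actions never have to be explored systematically.

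If certification fails, there is a nonnegative error function $g$ of the state whose mean is large under the new policy (Lemma B.3). Regression makes its mean small under all earlier policies.

The main step bounds how often this can happen (Lemma B.4). We cut the successive error functions into pieces whose sum is at most one. Every combination of the pieces with coefficients in $[0,1]$ is then a bounded value function, so its backup lies in $\mathcal F$. The means of these combinations under the successive policies form a nearly triangular linear image of a cube. That image has large volume, so it can be covered by $e^{D_0}$ small balls only if its dimension is $O(D_0)$.

Theorem 3.3 changes only the stage solver. The true representation is wrong in $\widetilde O(d)$ iterations, however many players there are. Weighted majority (Littlestone and Warmuth, 1994) transfers this bound to the median.

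### 5.2 Proof Sketches of Theorem 4.1 and Theorem 4.2

In Theorem 4.1, the rewards force $m-1$ players near an action profile that exploration is unlikely to have approached. The best action of the last player depends on a bit that is visible only there. In Theorem 4.2, a secret path leads to an antisymmetric matrix game. Its value carries no information about its optimal action, so minimax backups never reveal the path.

## 6 Conclusion

When a function class contains the backups of all bounded value functions, its metric entropy controls the number of episodes needed to learn a Nash equilibrium, and the joint action space plays no further role. The rewards must be available during exploration for this to hold. The assumption remains restrictive: it generally forces large entropy when every player has an independently evolving local state. Treating such games, and finding computationally efficient methods for correlated equilibria, are natural next problems.

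## Appendix A: Discussion of Function Space Complexity

**Neural networks.** Consider ReLU networks with inputs in $[-1,1]$, depth $\ell$ and $W$ parameters in $[-B,B]$, where $B\ge1$. The outputs are clipped to $[0,1]$. Activations in layer $j$ are bounded by $(WB)^j$. By induction on the layers, changing each parameter by at most $t$ changes the output by at most $t\ell(WB)^\ell$. A grid on the parameters gives
$$D(\gamma)=O\big(W\ell\log(2WB/\gamma)\big).$$

**Kernels.** Let $\mathcal S\subseteq[0,1]^{d_s}$. Suppose that the feature map satisfies $\|\phi(z)\|\le1$ and
$$\|\phi(s,a)-\phi(s',a)\|\le C\|s-s'\|_\infty^{1/2}.$$
Other Hölder exponents change only constants. Let $\mathcal F$ consist of the $[0,1]$-valued functions $\langle w,\phi\rangle$ with $\|w\|\le R$.

Choose $\mathcal S_0\subseteq\mathcal S$ of size at most $(1+(2CR/\gamma)^2)^{d_s}$ so that rounding a state to $\mathcal S_0$ changes these functions by at most $\gamma/2$. Given $w$, start from $u=0$. While some $z$ with state in $\mathcal S_0$ has $|\langle w-u,\phi(z)\rangle|>\gamma/2$, add $\pm(\gamma/2)\phi(z)$ to $u$, with the sign of this inner product.

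Each step lowers $\|w-u\|^2$ by at least $\gamma^2/4$. There are therefore at most $(2|\mathcal S_0|A^m+1)^{4R^2/\gamma^2}$ possible results $u$. Evaluating them at the rounded state and clipping gives a $\gamma$-cover, so
$$D(\gamma)=O\Big(1+\frac{R^2}{\gamma^2}\big(d_s\log(2+CR/\gamma)+m\log A\big)\Big).$$

## Appendix B: Proofs for General Function Approximation

### B.1 Lemmas

**Lemma B.1.** Every normal-form game $u$ has a log-barrier equilibrium $p$, which can be chosen as a Borel function of $u$. For every function $e$ of the joint action, every player $i$ and every $b\in\mathcal A_i$,
$$u_i(b,p_{-i})-u_i(p)+e(b,p_{-i})\le\tau A+\frac{\mathbb E_p[e^2]}{4\tau}.$$

*Proof.* The function $x\mapsto u_i(x,p_{-i})+\tau\sum_b\log x(b)$ has a unique maximizer on the simplex. This maximizer is interior and is continuous in $(u,p)$. Brouwer's theorem gives a profile $p$ in which every $p_i$ is the maximizer.

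At such a profile, $u_i(b,p_{-i})+\tau/p_i(b)$ does not depend on $b$. Averaging over $b\sim p_i$ identifies its value as $u_i(p)+\tau|\mathcal A_i|$, which is (2). The fixed-point correspondence has a closed graph and nonempty compact values, so it has a Borel selection.

By the arithmetic-geometric mean inequality and Jensen's inequality,
$$e(b,p_{-i})\le\frac{\tau}{p_i(b)}+\frac{p_i(b)\,e(b,p_{-i})^2}{4\tau}\le\frac{\tau}{p_i(b)}+\frac{\mathbb E_p[e^2]}{4\tau}.$$
Adding (2) gives the claim. ∎

**Lemma B.2.** Fix $i$, $h$, $\rho$, $\pi_h$ and $V:\mathcal S\to[0,c_h]$. Let $\mathcal D$ contain $n$ independent transitions with $s\sim\rho$ and $a\sim\pi_h(\cdot|s)$. Put $E(g)=\|g-\mathcal T_{i,h}V\|^2_{\rho,\pi_h}$. With probability at least $1-2|\mathcal G_{i,h}|e^{-\iota}$, every $g\in\mathcal G_{i,h}$ satisfies
$$\tfrac12E(g)-13.5\gamma^2\le\mathrm{Exc}_i(g;V,\mathcal D)\le\tfrac32E(g)+12\gamma^2 .$$
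In particular, $E(g)\le\gamma^2$ implies $\mathrm{Exc}_i\le14\gamma^2$, and $\mathrm{Exc}_i\le14\gamma^2$ implies $E(g)\le55\gamma^2$.

*Proof.* Let $f^*=\mathcal T_{i,h}V$ and $Y=R_{i,h}/H+V(s')\in[0,1]$. The variable
$$X_g=(g(z)-Y)^2-(f^*(z)-Y)^2$$
satisfies $|X_g|\le1$, $\mathbb EX_g=E(g)$ and $\mathbb EX_g^2\le4E(g)$. Since $\iota/n\le\gamma^2$, Lemma E.2 and a union bound show that its sample mean $\bar X_g$ satisfies
$$|\bar X_g-E(g)|\le\sqrt{8E(g)\gamma^2}+\tfrac43\gamma^2\le\tfrac12E(g)+6\gamma^2$$
for all $g$. By (1), it follows that $-6\gamma^2\le\min_g\bar X_g\le7.5\gamma^2$. The excess loss is $\bar X_g-\min_{g'}\bar X_{g'}$, which gives both bounds. ∎

**Lemma B.3.** Consider a round that reaches Step 6 with player $i$ and sequence $q$. Let $\nu_h$ be the law of $s_h$ under the new policy $\mu^k$. Define
$$\widehat\xi_h=\widehat f_{i,h}-\mathcal T_{i,h}\widehat V_{i,h+1},\qquad \xi_h=q_h-\mathcal T_{i,h}V^q_{h+1},$$
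$$g_h(s)=\min\Big\{1,\ \frac{(\widehat\xi_h^{\,2}+\xi_h^2)(s,\pi_h)}{4\tau}\Big\}.$$
Then
$$U_i-J_i(\pi)\le\frac\varepsilon8+4\sum_{h=1}^H\nu_h(g_h).$$

*Proof.* Let $W_h=V_h^q-\widehat V_{i,h}$, so that $|W_h|\le1$ and $W_{H+1}=0$. The definitions give
$$q_h=\widehat f_{i,h}+(\xi_h-\widehat\xi_h)+\mathbb P_hW_{h+1}.$$
Let $b$ be the action of player $i$ at $s$ under $\pi'_h$. Lemma B.1, applied with $e=(\xi_h-\widehat\xi_h)(s,\cdot)$, yields
$$\begin{aligned}
W_h(s)-(\mathbb P_hW_{h+1})(s,\pi_h')&=\widehat f_{i,h}(s,b,\pi_{-i,h})-\widehat f_{i,h}(s,\pi_h)+(\xi_h-\widehat\xi_h)(s,b,\pi_{-i,h})\\
&\le\tau A+\frac{2(\widehat\xi_h^{\,2}+\xi_h^2)(s,\pi_h)}{4\tau}.
\end{aligned}$$
The left side is also at most $2$, so it is at most $\tau A+2g_h(s)$. Taking expectations under $\pi'$ and summing over $h$ gives
$$U_i-\widehat V_{i,1}(s_1)\le H\tau A+2\sum_h\mathbb E_{\pi'}[g_h(s_h)].$$

Next, $\widehat\xi_h\le\min\{1,\ \tau+\widehat\xi_h^{\,2}/(4\tau)\}$, so $\widehat\xi_h(s,\pi_h)\le\tau+g_h(s)$. Telescoping under $\pi$ gives
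$$\widehat V_{i,1}(s_1)-J_i(\pi)=\sum_h\mathbb E_\pi[\widehat\xi_h(s_h,a_h)]\le H\tau+\sum_h\mathbb E_\pi[g_h(s_h)].$$
Add the two bounds. We have $H\tau(A+1)\le\varepsilon/8$, and $\nu_h$ is the average of the two state laws. ∎

**Lemma B.4.** Let $\beta>0$. Suppose that $\{\mathbb PV:V:\mathcal S\to[0,1]\}$ has a $\beta$-cover of size $N_0$ in the supremum norm. Let $\lambda_1,\dots,\lambda_K$ be distributions on $\mathcal Z$, and let $\nu_k$ be the law of the next state when $z\sim\lambda_k$. If $g_1,\dots,g_K:\mathcal S\to[0,1]$ satisfy
$$\nu_k(g_k)\ge24\beta\qquad\text{and}\qquad\sum_{j<k}\nu_j(g_k)\le\beta\qquad\text{for every }k,$$
then $K\le2\log_2N_0$.

*Proof.* We have $\sum_k\sum_{l>k}\nu_k(g_l)\le K\beta$. By Markov's inequality, the set
$$I=\Big\{k:\ \sum_{l>k}\nu_k(g_l)\le2\beta\Big\}$$
has size $t\ge K/2$. With the convention that an empty maximum is zero, define
$$v_k=\max_{l\ge k}g_l-\max_{l>k}g_l .$$
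These functions satisfy
$$0\le v_k\le g_k,\qquad v_k\ge g_k-\sum_{l>k}g_l,\qquad\sum_kv_k\le1 .$$

Consider the nonnegative matrix $M=(\nu_j(v_k))_{j,k\in I}$. Let $M_0$ be its lower triangular part, including the diagonal. Each diagonal entry is at least $22\beta$, so the set $M_0[0,1]^I$ has volume at least $(22\beta)^t$. Each column of $M-M_0$ has sum at most $\beta$, so
$$\|Mx-M_0x\|_1\le t\beta\qquad\text{for all }x\in[0,1]^I .$$

For such an $x$, the function $V=\sum_{k\in I}x_kv_k$ takes values in $[0,1]$, and $(Mx)_j=\lambda_j(\mathbb PV)$. Some member $f$ of the cover therefore satisfies $\|Mx-(\lambda_j(f))_{j\in I}\|_1\le t\beta$.

It follows that $M_0[0,1]^I$ is covered by $N_0$ balls of $\ell_1$-radius $2t\beta$. Comparing volumes,
$$(22\beta)^t\le N_0\frac{(4t\beta)^t}{t!}\le N_0(4e\beta)^t .$$
Since $22/(4e)>2$, we obtain $t\le\log_2N_0$. ∎

Call a stage solver *$\kappa$-accurate* if, in each round of Algorithm 1 and conditionally on the earlier rounds, the following event has probability at least $1/2$:
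$$\sum_{h=1}^H\big\|\widehat f_{i,h}-\mathcal T_{i,h}\widehat V_{i,h+1}\big\|^2_{\rho_h,\pi_h}\le\kappa H\gamma^2\qquad\text{for every }i.\tag{4}$$

**Lemma B.5.** Suppose that the stage solver is $\kappa$-accurate, that its outputs at step $h$ take values in $[0,c_{h-1}]$, and that
$$(\kappa+55)\gamma^2\le\frac{\varepsilon^2}{3072\,TAH^2}.\tag{5}$$
Then Algorithm 1 returns an $\varepsilon$-Nash equilibrium with probability at least $1-\delta$.

*Proof.* **Concentration.** Let $\mathcal E$ be the event that, in every executed round:

- the conclusion of Lemma B.2 holds for $\mathcal D_h$, for all $i$ and $h$ and every possible function $V^q_{h+1}$;
- $|\widehat J_i-J_i(\pi)|\le\varepsilon/8$ for all $i$.

The policy $\pi$ is fixed before Step 3. Given $\pi$, $i$ and $h$, there are at most $N(\gamma)^2$ functions $V^q_{h+1}$. By (5) and Hoeffding's inequality, each value estimate fails with probability at most $2e^{-n\varepsilon^2/32}\le2e^{-\iota}$. Hence
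$$\Pr(\mathcal E^c)\le4THmN(\gamma)^4e^{-\iota}\le\delta/2 .$$

**Correctness on stopping.** Fix $i$. Using (1) backward in $h$, choose $q_h^\circ\in\mathcal G_{i,h}$ within $\gamma$ of $\mathcal T_{i,h}V^{q^\circ}_{h+1}$. On $\mathcal E$, this sequence is feasible in Step 4.

Against the Markov policy $\pi_{-i}$, player $i$ faces an MDP. The functions $V^{q^\circ}_h$ satisfy its optimality equations up to $\gamma$ per step, so $U_i\ge J_i^\dagger(\pi)-H\gamma$. If the algorithm stops, then
$$J_i^\dagger(\pi)-J_i(\pi)\le H\gamma+\varepsilon/2+\varepsilon/8\le\varepsilon .$$

**Progress.** Let $\nu_h^j$ be the law of $s_h$ under $\mu^j$. Work on $\mathcal E$, and consider a round $k$ that satisfies (4) and does not stop. Its violating player has $U_i-J_i(\pi)>3\varepsilon/8$. Lemma B.3 gives
$$\sum_h\nu_h^k(g_h)>\varepsilon/16 .$$
The sequence $q$ is feasible, so $\|\xi_h\|^2_{\rho_h,\pi_h}\le55\gamma^2$ by Lemma B.2. Together with (4) and (5), this gives
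$$\sum_h\sum_{j<k}\nu_h^j(g_h)=k\sum_h\rho_h(g_h)\le\frac{T(\kappa+55)H\gamma^2}{4\tau}\le\frac{\varepsilon}{768}.$$
Put $\beta=\varepsilon/(768H)$. The last two displays imply that some $h$ satisfies
$$\nu_h^k(g_h)>24\beta+24\sum_{j<k}\nu_h^j(g_h).\tag{6}$$
This $h$ is not $1$, because all policies start at $s_1$. Assign round $k$ to this $h$, and multiply $g_h$ by $24\beta/\nu_h^k(g_h)<1$. By (6), the rescaled function has mean $24\beta$ under $\nu_h^k$, and its means under the earlier laws sum to at most $\beta$.

Lemma B.4 with $\mathbb P=\mathbb P_{h-1}$ now applies to the rounds assigned to $h$. There are at most $2D_0/\log2\le3D_0$ of them. On $\mathcal E$, at most $3(H-1)D_0$ rounds can therefore satisfy (4) without stopping.

**Termination.** Regard (4) as true in all rounds after stopping. By the Azuma–Hoeffding inequality, more than $T/4\ge3HD_0$ rounds satisfy (4), except with probability $e^{-T/8}\le\delta/2$. On this event and $\mathcal E$, the algorithm must stop. ∎

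### B.2 Proof of Theorem 3.2

Fix a call to Algorithm 2 and a player $i$, and condition on everything before the call. Let $f^*=\mathcal T_{i,h}\widehat V_{i,h+1}$. By (1), some $g^\circ\in\mathcal G_{i,h}$ is within $\gamma$ of $f^*$. Lemma E.1 gives
$$\sum_{t=1}^n\Big[(f_i^t(z^t)-Y_i^t)^2-(g^\circ(z^t)-Y_i^t)^2\Big]\le2\log|\mathcal G_{i,h}|\le\iota .$$
Given the past, the $t$-th term has mean
$$\|f_i^t-f^*\|^2_{\rho_h,\pi^t}-\|g^\circ-f^*\|^2_{\rho_h,\pi^t}.$$
The returned index $t$ is uniform, and $\pi_h=\pi^t$. Therefore
$$\mathbb E\|\widehat f_{i,h}-f^*\|^2_{\rho_h,\pi_h}\le\gamma^2+\iota/n\le2\gamma^2 .$$

Summing over $i$ and $h$ and applying Markov's inequality shows that the solver is $4m$-accurate. Its outputs are averages of members of $\mathcal G_{i,h}$, so they have the required range. Condition (5) holds because $4m+55\le59m$ and $59\cdot3072<430^2$. Lemma B.5 proves correctness.

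Each round uses $(2H+1)n$ episodes. The total is at most $(2H+1)Tn=O(mAH^3T^2\iota/\varepsilon^2)$, as claimed. ∎

## Appendix C: Proofs for Unknown Low-Rank Representation

### C.1 Lemmas

**Lemma C.1.** With the parameters of Theorem 3.3, Algorithm 3 is $908L$-accurate.

*Proof.* Each dataset $\mathcal D^l$ is drawn after its sampling policy is fixed. Within one round of Algorithm 1, the conclusion of Lemma B.2 thus holds for all steps, iterations and players, except with probability $2HLmN(\gamma)e^{-\iota}\le1/2$. Work on this event and fix $h$. Write $f_i^*=\mathcal T_{i,h}\widehat V_{i,h+1}$, and let $\lambda_l$ be the sampling law of $z$ in iteration $l$.

**The true map is rarely wrong.** Put
$$\Sigma_l=\mathbb E_{\lambda_l}[\phi_h^*\phi_h^{*\top}],\qquad\Lambda_l=\frac{L\gamma^2}{4d}I+\sum_{j<l}\Sigma_j .$$
For each $i$, some member of $\mathcal G_{i,h}^{\phi_h^*}$ is within $\gamma$ of $f_i^*$, and this member passes every test in Step 1. The chosen function $f_i^{\phi_h^*}$ therefore passes these tests too. Its squared error is at most $55\gamma^2$ under each earlier $\lambda_j$.

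Write $f_i^{\phi_h^*}-f_i^*=\langle\phi_h^*,\Delta_i\rangle$, where $\|\Delta_i\|_2^2\le4d$. Then $\Delta_i^\top\Lambda_l\Delta_i\le56L\gamma^2$. If $\phi_h^*$ is wrong in iteration $l$, Lemma B.2 gives, for some $i$,
$$\Delta_i^\top\Sigma_l\Delta_i>\tfrac23(100L-12)\gamma^2\ge56L\gamma^2 .$$
Thus $\Lambda_l^{-1/2}\Sigma_l\Lambda_l^{-1/2}$ has an eigenvalue of at least one, and $\det\Lambda_{l+1}\ge2\det\Lambda_l$.

Each $\Sigma_l$ has trace at most one, so the determinant grows by a factor of at most $(1+4/\gamma^2)^d$ over $L$ iterations. The true map is therefore wrong at most $w=d\log_2(1+4/\gamma^2)$ times.

**The weight test succeeds.** Suppose that the wrong maps carry more than a quarter of the weight in each of the first $l$ iterations. Halving their weights multiplies the total by at most $7/8$ each time. Hence $2^{-w}\le|\Phi|(7/8)^l$, which gives $l\le6(\log_2|\Phi|+w)<L$. The solver therefore returns in an iteration where the wrong maps carry at most a quarter of the weight.

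**The median is accurate.** Let $p(\phi)$ be the normalized weights in that iteration. By Lemma B.2, every map that is not wrong has squared error at most $2(100L+13.5)\gamma^2\le227L\gamma^2$ for every player.

At each $z$, maps of total weight at least $1/2$ have absolute error at least that of the median. Among them, maps of total weight at least $1/4$ are not wrong. Consequently,
$$(f_i-f_i^*)^2\le4\sum_{\phi\text{ not wrong}}p(\phi)\,(f_i^\phi-f_i^*)^2 .$$
Integrating under $\lambda_l$ gives $\|f_i-f_i^*\|^2_{\rho_h,\pi_h}\le908L\gamma^2$. Summing over $h$ proves (4). ∎

### C.2 Proof of Theorem 3.3

The medians take values in $[0,c_{h-1}]$, and $908L+55\le963L$. The choice of $\gamma$ therefore ensures (5), and Lemmas C.1 and B.5 prove correctness.

Each round uses at most $(HL+H+1)n$ episodes, and $\gamma^{-2}=O(LTAH^2/\varepsilon^2)$. The total is $O(AH^3T^2L^2\iota/\varepsilon^2)$. Finally,
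$$T=\widetilde O(Hd),\qquad L=\widetilde O(d+\log|\Phi|),\qquad\iota=\widetilde O(d+\log|\Phi|)+\log m .$$
None of $T$, $L$ and $\gamma$ depends on $m$. ∎

## Appendix D: Proofs for Reward-Free and Bellman-Complete Settings

### D.1 Proof of Theorem 4.1

The states are $s_1$, *win* and *lose*, and the actions are bits. The games are indexed by $\theta\in\{0,1\}^{m-1}$ and $b\in\{0,1\}$. Call a joint action *near* if its first $m-1$ coordinates differ from $\theta$ in at most $(m-1)/4$ places. Let $\chi_{\theta,b}(a)$ indicate that $a$ is near and $a_m=b$.

At step 1, the next state is *win* if $\chi_{\theta,b}(a)=1$ and *lose* otherwise. At step 2, it is always *lose*. The features $(\chi_{\theta,b},1-\chi_{\theta,b})$ represent these transitions with $d=2$. Player $i<m$ receives $\mathbf 1\{a_i=\theta_i\}$ at step 1. Player $m$ receives $\mathbf 1\{s=\textit{win}\}$ at step 2. All other rewards are zero.

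In a $1/16$-Nash equilibrium, each player $i<m$ has $\Pr(a_i\ne\theta_i)\le1/8$ at step 1. By Markov's inequality, the joint action is near with probability at least $1/2$. Player $m$ gains $\frac12\Pr(\text{near})\Pr(a_m\ne b)$ by switching to $b$, so $\Pr(a_m\neq b)\le1/4$. The equilibrium thus determines $b$.

Draw $\theta$ and $b$ uniformly. Couple the exploration phase with a run in which every transition leads to *lose*. The runs coincide unless a near action is played at step 1. The second run is independent of $\theta$, so by Hoeffding's inequality this happens within $K$ episodes with probability $p\le Ke^{-(m-1)/8}$.

If it does not happen, the data and the rewards are independent of $b$. The success probability is therefore at most $p+(1-p)/2$. This is at least $3/4$ only if $p\ge1/2$. ∎

### D.2 Proof of Theorem 4.2

The actions are bits, and the games are indexed by $\theta\in\{0,1\}^{H/2}$ and $b\in\{-1,1\}$. During the first $H/2$ steps, the state records the actions of player 2. The game then enters an absorbing state $\star$ if these actions equal $\theta$, and another absorbing state otherwise. Define
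$$\psi(s,a)=\mathbf 1\{s=\star\}(a_1-a_2),\qquad r_{1,h}=\frac{1+b\psi}{2},\qquad r_{2,h}=1-r_{1,h}.$$
The rewards are deterministic.

The matrix $\psi(s,\cdot,\cdot)$ is antisymmetric, so $w_0+w_1\psi$ has minimax value $w_0$ at every state. Its backup is $r_{1,h}/H+w_0$. Hence the span of $1$ and $\psi$ is closed under the minimax operator.

Call action $(1+b)/2$ *correct*. For a policy $\pi$, let $x$ be the probability that player 1 is incorrect at $\star$, averaged over the last $H/2$ steps. By always playing correctly, player 1 obtains at least $1/2$. By following $\theta$ and then playing correctly, player 2 obtains $1/2+x/4$. Since $J_1(\pi)+J_2(\pi)=1$, the two deviation gains sum to at least $x/4$. A $1/20$-Nash equilibrium has $x\le2/5$, and so determines $b$.

Draw $\theta$ and $b$ uniformly. An algorithm using $K$ episodes reaches $\star$ with probability $p\le K2^{-H/2}$. Otherwise its observations are independent of $b$. Its success probability is at most $p+(1-p)/2$, which forces $K\ge2^{H/2-1}$. ∎

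## Appendix E: Other Supporting Lemmas

**Lemma E.1** (Cesa-Bianchi and Lugosi, 2006, Section 3.3). Let $\mathcal G$ be a finite class of $[0,1]$-valued functions. Let $f^t$ be its average with weights proportional to $\exp(-\frac12\sum_{j<t}(g(z^j)-Y^j)^2)$. For every sequence $(z^t,Y^t)$ with $Y^t\in[0,1]$,
$$\sum_t(f^t(z^t)-Y^t)^2\le\min_{g\in\mathcal G}\sum_t(g(z^t)-Y^t)^2+2\log|\mathcal G| .$$

**Lemma E.2** (Bernstein's inequality). Let $\bar X$ be the mean of $n$ independent copies of $X$, where $|X-\mathbb EX|\le B$ and $\mathrm{Var}(X)\le\sigma^2$. With probability at least $1-2e^{-\iota}$,
$$|\bar X-\mathbb EX|\le\sqrt{\frac{2\sigma^2\iota}{n}}+\frac{2B\iota}{3n}.$$
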